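\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{expl}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rr}{\mathsf r}
\newcommand{\cc}{\mathsf c}
\newcommand{\sr}{\mathsf s}

\begin{document}

\title{\bf Role of the Condition Number in the Complexity of an Interior Point Algorithm for Semidefinite Least Squares: a Sharp Exponent below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
\emph{Abdessemed, Benacer and Boudiaf analyse a large-update kernel function algorithm for the semidefinite linear complementarity problem with steps of size about $n^{-1/2}$. They test it with constant and logarithmic steps, mainly on least squares problems. We determine how long a constant step can be on such problems. If the data matrix has condition number at most $\kappa$, the answer is $n^{-\gamma}$ up to logarithmic factors, where
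\[
\gamma=\frac1\pi\arcsin\Big[\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2}\Big]<\frac12 .
\]
With this step the algorithm needs $O(n^{\gamma}(\log n)^5\log(n\mu^0/\epsilon))$ iterations, which improves the order $\sqrt n$ of the known interior point bounds for every fixed $\kappa$. For every $\kappa>1$, a step that is longer by a power of $\log n$ can leave the cone in the first iteration, even from the central path.}

\section{Introduction}

Write $S^n$ for the real symmetric matrices of order $n$. Given a linear map $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem (SDLCP) asks for $X,Y\in S^n$ with
\begin{equation}\label{sdlcp}
X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad \Tr(XY)=0 .
\end{equation}
It is monotone if $\Tr(XL(X))\ge0$ for all $X$. A basic instance is the semidefinite least squares problem (SDLS), $\min\{\|AX-B\|_F:X\succeq0\}$ with $A$ of full column rank \cite{krislock}. Its optimality conditions are (\ref{sdlcp}) with
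\begin{equation}\label{sdls}
L(X)=\tfrac12(A^TAX+XA^TA),\qquad Q=-\tfrac12(A^TB+B^TA).
\end{equation}

Interior point methods for the monotone SDLCP go back to Kojima, Shindoh and Hara \cite{kojima}. Short-step methods need $O(\sqrt n\log(n/\epsilon))$ iterations; see also \cite{achache}. The kernel functions of Peng, Roos and Terlaky \cite{peng} and of Bai, El Ghami and Roos \cite{bai} bring large-update methods within a factor $\log n$ of this bound. To our knowledge, no interior point bound of smaller order than $\sqrt n$ is known for (\ref{sdls}).

Abdessemed, Benacer and Boudiaf \cite{abb} proposed the kernel function
\begin{equation}\label{kernel}
\psi(t)=t^2+\frac1{2t^2}-\frac52+e^{1/t-1}
\end{equation}
and obtained the bound $O(\sqrt n(\log n)^2\log(n/\epsilon))$. After a large update, their theoretical step has order $n^{-1/2}(\log n)^{-2}$. Their experiments use much longer steps: constants between $0.3$ and $1$, or reciprocals of a logarithm of the proximity measure. Their test problems are also special. One has $L(X)=AXA$, and the other two come from symmetric and nonsymmetric least squares. This suggests a question: \emph{does the structure of these problems permit longer steps, and how much longer?}

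We answer it for constant steps. Let $\kappa$ bound the condition number of $A$ in (\ref{sdls}), and put
\begin{equation}\label{gamma}
a=\frac{\kappa-1}{\kappa+1},\qquad \gamma=\gamma(\kappa)=\frac1\pi\arcsin(a^2)\in[0,\tfrac12).
\end{equation}
As in the experiments of \cite{abb}, the threshold and the update parameter of the algorithm do not depend on $n$.
\begin{itemize}
\item A constant step of order $n^{-\gamma}(\log n)^{-4}$ always works, and gives $O(n^\gamma(\log n)^5\log(n\mu^0/\epsilon))$ iterations (Theorem \ref{upper}). The same holds for nonsymmetric least squares. For $L(X)=AXA$ with $A\succ0$, it holds with $\gamma=0$.
\item For every $\kappa>1$, a step of order $n^{-\gamma}(\log n)^4$ can destroy feasibility (Theorem \ref{lower}). So $\gamma$ is the exact exponent, and every step rule tested in \cite{abb} fails on some large SDLS problem.
\end{itemize}
These results count interior point iterations. They do not say that this is the fastest way to solve a well-conditioned SDLS problem, for which the fast gradient method already has a linear rate independent of $n$ \cite{gillis}.

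The proof bounds the search directions in a Schatten $p$-norm with $p>2$. The idea that higher norms of the Newton direction govern the step length was exploited by M\k{a}dry \cite{madry} for flows and by Vladu \cite{vladu} for $M$-matrices. For complementarity problems on the orthant, Ma, V\'egh and Vladu \cite{ma} analyse the scaled Newton system in the Euclidean norm, which gives the order $\sqrt n$. Our way of passing beyond $p=2$ is borrowed from the work of Bojarski \cite{bojarski} and Meyers \cite{meyers} on elliptic equations, with triangular truncation in place of a singular integral.

Section 2 describes the algorithm and the class of problems. Section 3 contains the estimates for the kernel function and the search directions. Section 4 proves the upper and lower bounds, Section 5 gives examples, and Section 6 concludes.

Throughout, $n\ge3$ and logarithms are natural. The norm $\|Z\|_p$ is the $\ell_p$ norm of the singular values of $Z$, so $\|Z\|_2$ is the Frobenius norm and $\|Z\|_\infty$ is the spectral norm. Scalar functions act on Hermitian matrices through the eigenvalues. Between vectors, $\prec$ denotes majorization. We use two theorems of Ky Fan \cite[Chapter III]{bhatia}. The real parts of the eigenvalues of a matrix are majorized by the eigenvalues of its Hermitian part. Also, $\lambda(Z+Z')\prec\lambda(Z)+\lambda(Z')$ for Hermitian $Z,Z'$, when the eigenvalues are listed in the same order. We need two further known results.

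\begin{thm}[Hein\"avaara \cite{heinavaara}]\label{hein}
For Hermitian matrices $Z,Z'$ of the same order, there is a positive measure $\mathfrak m$ on $\mathbb R^2$ with the following property. If $f$ is measurable, $f(0)=0$ and $f(t)/t$ is locally integrable, then for all real $x,y$,
\[
\int f(x\xi+y\eta)\,d\mathfrak m(\xi,\eta)=\int_0^1\Tr f\big(t(xZ+yZ')\big)\,\frac{1-t}{t}\,dt .
\]
\end{thm}

\begin{lem}[Pichorides \cite{pichorides}]\label{pich}
For $1<q\le2$ there is $\beta_q>0$ such that
\[
\sin^q\phi\le\tan^q\Big(\frac{\pi}{2q}\Big)\cos^q\phi-\beta_q\cos(q\phi),\qquad 0\le\phi\le\frac\pi2 .
\]
\end{lem}

\section{Presentation of Problem}

A pair $X,Y\succ0$ with $Y=L(X)+Q$ is strictly feasible. It lies on the central path if $XY=\mu I$ for some $\mu>0$. For a strictly feasible pair, let $P\succ0$ be the Nesterov--Todd matrix, defined by $PYP=X$. Put $D=P^{1/2}$ and
\[
V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DYD}{\sqrt\mu},\qquad \Psi(V)=\Tr\psi(V),\qquad \delta=\tfrac12\|\psi'(V)\|_2 .
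\]
With $\tilde L(Z)=DL(DZD)D$, the scaled search directions solve
\begin{equation}\label{newton}
D_X+D_Y=R,\qquad D_Y=\tilde L(D_X),
\end{equation}
for $R=-\psi'(V)$. If $L$ is monotone, (\ref{newton}) has a unique solution for every $R\in S^n$, and
\begin{equation}\label{two}
\Tr(D_XD_Y)\ge0,\qquad \|D_X\|_2^2+\|D_Y\|_2^2\le\|R\|_2^2 .
\end{equation}
A step of size $\alpha$ leads to
\begin{equation}\label{step}
X_+=\sqrt\mu\,D(V+\alpha D_X)D,\qquad Y_+=\sqrt\mu\,D^{-1}(V+\alpha D_Y)D^{-1}.
\end{equation}
If both matrices are positive definite, then $V_+^2$ is similar to $(V+\alpha D_X)(V+\alpha D_Y)$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Algorithm 1} (the algorithm of \cite{abb} with a constant step)\\[2pt]
{\bf Input:} $\tau\ge1$, $0<\theta<1$, $\alpha>0$; a strictly feasible pair $(X^0,Y^0)$ with $\Psi\le\tau$ at $\mu^0=\Tr(X^0Y^0)/n$; an accuracy $0<\epsilon\le n\mu^0/2$.\\[2pt]
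$(X,Y,\mu):=(X^0,Y^0,\mu^0)$\\
{\bf while} $n\mu\ge\epsilon$ {\bf do}\\
\hspace*{2em}$\mu:=(1-\theta)\mu$\\
\hspace*{2em}{\bf while} $\Psi(V)>\tau$ {\bf do}\\
\hspace*{4em}solve (\ref{newton}) with $R=-\psi'(V)$ and replace $(X,Y)$ by (\ref{step})
\end{minipage}}
\end{center}

The three test families of \cite{abb} belong to one class.

\begin{definition}
For $\kappa\ge1$, the class $\mathcal L(\kappa)$ consists of the maps
\[
L(X)=\tfrac12(GXH+HXG),\qquad G,H\succ0,
\]
for which the ratio of the largest to the smallest eigenvalue of $H^{-1}G$ is at most $\kappa^2$.
\end{definition}

These maps are monotone, since $\Tr(XL(X))=\|G^{1/2}XH^{1/2}\|_2^2$. The SDLS problem has $G=A^TA$ and $H=I$. Its nonsymmetric version has $G=(A^TA)^{-1}$ and $H=I$ \cite{abb,krislock}. In both cases $\kappa$ can be taken to be the condition number of $A$. The map $X\mapsto AXA$ with $A\succ0$ lies in $\mathcal L(1)$.

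\begin{lem}\label{normal}
If $L\in\mathcal L(\kappa)$, then at each strictly feasible pair $\tilde L$ has the form
\begin{equation}\label{LEM}
L_{E,M}(Z)=E^2ZE^2-(EME)Z(EME),\qquad E\succ0,\quad M\in S^n,\quad\|M\|_\infty\le a .
\end{equation}
Conversely, each map (\ref{LEM}) equals $\tilde L$ at a point $X^0Y^0=I$ on the central path of an SDLS problem whose matrix $A$ has condition number at most $\kappa$.
\end{lem}

\begin{proof}
Replacing $(G,H)$ by $(tG,H/t)$, we may assume $\kappa^{-1}H\preceq G\preceq\kappa H$. We have $\tilde L(Z)=\frac12(\tilde GZ\tilde H+\tilde HZ\tilde G)$, where $\tilde G=DGD$ and $\tilde H=DHD$. Define $E\succ0$ and $M$ by
\begin{equation}\label{GH}
\tilde G=E(I+M)E,\qquad \tilde H=E(I-M)E .
\end{equation}
Then $\tilde L=L_{E,M}$, and $\kappa^{-1}\tilde H\preceq\tilde G\preceq\kappa\tilde H$ is equivalent to $\|M\|_\infty\le a$.

For the converse, define $\tilde G,\tilde H$ by (\ref{GH}). Take $D=\tilde H^{1/2}$, $A=(D^{-1}\tilde GD^{-1})^{1/2}$, $X^0=D^2$ and $Y^0=D^{-2}$. The eigenvalues of $A^2$ lie in $[\kappa^{-1},\kappa]$. Finally put $Q=Y^0-L(X^0)$ and $B=-A^{-1}Q$, so that (\ref{sdls}) holds.
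\end{proof}

\section{Properties of the Kernel Function and the Search Directions}

\subsection{The kernel function}

The first two derivatives of (\ref{kernel}) are
\[
\psi'(t)=2t-t^{-3}-t^{-2}e^{1/t-1},\qquad
\psi''(t)=2+3t^{-4}+(2t^{-3}+t^{-4})e^{1/t-1}.
\]
We also use $\varphi(w)=-\sqrt w\,\psi'(\sqrt w)=-2w+w^{-1}+w^{-1/2}e^{w^{-1/2}-1}$.

\begin{lem}\label{ker}
\begin{enumerate}
\item[(i)] $\psi''$ is decreasing, $\psi''\ge2$, $\psi\le\frac14(\psi')^2$ and $\psi'(t)\le2t$. For $t\ge1$, we have $0\le\psi'(t)\le4(t^2-1)$.
\item[(ii)] For $0<t\le1$,
\[
1/t\le1+\log(1+|\psi'(t)|),\qquad \psi''(t-t^2/2)\le44\,t^{-2}(8+3|\psi'(t)|).
\]
\item[(iii)] $\varphi$ is convex, $\varphi(1)=0$, and $-\psi''(\sqrt w)\le\varphi'(w)\le-2$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from the formulas above, $\psi(1)=\psi'(1)=0$ and $\psi''(1)=8$.

For (ii), note that $t^{-3}+t^{-2}e^{1/t-1}\le2+|\psi'(t)|$. This gives the first inequality, and also
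\[
\psi''(t)\le2+3t^{-2}(2+|\psi'(t)|)\le t^{-2}(8+3|\psi'(t)|).
\]
The point $t'=t/(1+t)$ satisfies $t/2\le t'\le t-t^2/2$ and $1/t'=1/t+1$. Hence $\psi''(t-t^2/2)\le\psi''(t')\le16e\,\psi''(t)$.

For (iii), the last two terms of $\varphi$ are convex and decreasing. With $t=\sqrt w$, we have $-\varphi'(w)=\frac12(\psi''(t)+\psi'(t)/t)\le\psi''(t)$ by (i).
\end{proof}

Since $t\psi''(t)+\psi'(t)>0$, the function $\xi\mapsto\psi(e^\xi)$ is convex. The standard consequence \cite{peng}, \cite[Theorem 2]{abb} is
\begin{equation}\label{econv}
\Psi(V_+)\le\tfrac12\big[\Psi(V+\alpha D_X)+\Psi(V+\alpha D_Y)\big]
\end{equation}
whenever both arguments on the right are positive definite.

\subsection{Triangular truncation}

Macaev proved that triangular truncation is bounded in $\|\cdot\|_p$ for $1<p<\infty$, uniformly in the order. To obtain the exact exponent we need the exact constant. It is classical when $p$ is a power of two \cite[Chapter III]{gk}, and for functions it is the theorem of Pichorides \cite{pichorides}. We do not know a reference for matrices and general $p$, so we derive it from Theorem \ref{hein}, without claiming priority.

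\begin{thm}\label{mac}
Let $u_1,\dots,u_n$ be real and $Z$ Hermitian, and put $Z'_{jk}=i\sgn(u_j-u_k)Z_{jk}$. Then
\[
\|Z'\|_p\le\cot\Big(\frac\pi{2p}\Big)\|Z\|_p,\qquad 2\le p<\infty .
\]
\end{thm}

\begin{proof}
The case $p=2$ is clear. The map $Z\mapsto Z'$ is skew-adjoint on the real space of Hermitian matrices. By duality, it suffices to prove $\|Z'\|_q\le\tan(\frac\pi{2q})\|Z\|_q$ for $1<q<2$.

Once the $u_j$ are sorted, $T=Z+iZ'$ is block triangular with Hermitian diagonal blocks. So its eigenvalues are real. For real $r\ne0$ and $t$, the matrix $W=irI-tT$ therefore satisfies $|\det W|\ge|r|^n$. Put $Z_\phi=Z\cos\phi+Z'\sin\phi$. Then
\[
W+e^{2i\phi}W^*=2e^{i\phi}(r\sin\phi\,I-tZ_\phi).
\]
Apply Jensen's inequality to the polynomial $\zeta\mapsto\det(W+\zeta W^*)$ on the unit circle. Since the mean of $\log|2\sin\phi|$ is zero, we get
\[
\frac1{2\pi}\int_0^{2\pi}\log\Big|\det\Big(I-\frac{tZ_\phi}{r\sin\phi}\Big)\Big|\,d\phi\ \ge\ \log\frac{|\det W|}{|r|^n}\ \ge0 .
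\]
Let $f_\phi(x)=\log|1-x^2/(r\sin\phi)^2|$. Adding the inequalities for $r$ and $-r$ gives
\begin{equation}\label{jensen}
\int_0^{2\pi}\Tr f_\phi(tZ_\phi)\,d\phi\ge0 .
\end{equation}
For a scalar $W$, Jensen's inequality above is an equality. So for every complex number $\omega=\xi+i\eta$,
\begin{equation}\label{scalar}
\frac1{2\pi}\int_0^{2\pi}f_\phi(\xi\cos\phi+\eta\sin\phi)\,d\phi=\log|1+\omega^2/r^2| .
\end{equation}

Let $\mathfrak m$ be the measure of Theorem \ref{hein}, with the origin removed. Taking $f(x)=|x|^\nu$ with $\nu>0$ shows that
\begin{equation}\label{moments}
\int|\xi|^\nu d\mathfrak m=\frac{\Tr|Z|^\nu}{\nu(\nu+1)},\qquad
\int|\eta|^\nu d\mathfrak m=\frac{\Tr|Z'|^\nu}{\nu(\nu+1)} .
\end{equation}
Now apply Theorem \ref{hein} to $f_\phi$ with $(x,y)=(\cos\phi,\sin\phi)$, and integrate over $\phi$. We have $f_\phi(x)\le4|x/(r\sin\phi)|^{1/2}$, so the positive parts of the integrands on both sides are integrable and the order of integration may be changed. By (\ref{jensen}) and (\ref{scalar}),
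\[
\int\log|1+\omega^2/r^2|\,d\mathfrak m\ge0\qquad\text{for all }r>0 .
\]
Multiply by $r^{q-1}$ and integrate over $r$, using the standard integral
\[
\int_0^\infty\log|1+\omega^2/r^2|\,r^{q-1}dr=\frac{\pi}{q\sin(\pi q/2)}\operatorname{Re}\,(|\xi|+i|\eta|)^q .
\]
The order of integration may again be changed, because the logarithm is at most $\log(1+|\omega|^2/r^2)$ and $\int|\omega|^qd\mathfrak m<\infty$. We conclude that $\int\operatorname{Re}(|\xi|+i|\eta|)^q\,d\mathfrak m\ge0$. By Lemma \ref{pich},
\[
|\eta|^q\le\tan^q\Big(\frac\pi{2q}\Big)|\xi|^q-\beta_q\operatorname{Re}\,(|\xi|+i|\eta|)^q .
\]
Integrating this inequality and using (\ref{moments}) completes the proof.
\end{proof}

The next lemma is an averaging argument of a familiar kind; compare Davies \cite{davies}.

\begin{lem}\label{mult}
For real $t_1,\dots,t_n$ and $Z\in S^n$, define
\[
\mathcal S(Z)_{jk}=\sech(t_j+t_k)Z_{jk},\qquad \mathcal H(Z)_{jk}=\tanh(t_j+t_k)Z_{jk}.
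\]
Then $\|\mathcal S(Z)\|_p\le\|Z\|_p$ and $\|\mathcal H(Z)\|_p\le\cot(\frac\pi{2p})\|Z\|_p$ for $2\le p<\infty$.
\end{lem}

\begin{proof}
The function $\sech$ is the Fourier transform of a probability density. Hence $\mathcal S(Z)$ is an average of matrices $UZU$, where $U=\diag(e^{i\xi t_j})$ is unitary.

Next, $\tanh t=\int\sgn(t-\xi)\,\frac12\sech^2\xi\,d\xi$. Hence $\mathcal H(Z)$ is an average of the matrices $Z^\xi$ with entries $\sgn(t_j+t_k-\xi)Z_{jk}$. Apply Theorem \ref{mac} to $\left(\begin{smallmatrix}0&Z\\Z&0\end{smallmatrix}\right)$ with $u=(t_1,\dots,t_n,\xi-t_1,\dots,\xi-t_n)$. The transformed matrix is $\left(\begin{smallmatrix}0&iZ^\xi\\-iZ^\xi&0\end{smallmatrix}\right)$, so $\|Z^\xi\|_p\le\cot(\frac\pi{2p})\|Z\|_p$.
\end{proof}

\subsection{The search directions}

\begin{thm}\label{dir}
Let $L\in\mathcal L(\kappa)$ and $\gamma<1/p\le1/2$. At every strictly feasible pair, and for every $R\in S^n$, the solution of (\ref{newton}) satisfies
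\[
\max\{\|D_X\|_p,\|D_Y\|_p\}\le\frac{\|R\|_p}{1/p-\gamma}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{normal}, $\tilde L=L_{E,M}$. We first reduce to the case $M=aJ$, where $J$ is symmetric and orthogonal. Write $M=aK$ with $K\in S^n$ and $\|K\|_\infty\le1$, and put
\[
J=\begin{pmatrix}K&(I-K^2)^{1/2}\\(I-K^2)^{1/2}&-K\end{pmatrix},\qquad E_\eta=E\oplus\eta I .
\]
The map $L_{E_\eta,aJ}$ is monotone for every $\eta\ge0$. So the solution of $Z+L_{E_\eta,aJ}(Z)=R\oplus0$ is unique and continuous in $\eta$. At $\eta=0$ it is $D_X\oplus0$. It therefore suffices to prove the bound for $\eta>0$, which is the case announced.

Let $s=\tan(\pi\gamma/2)<1$ and $\mathcal J(Z)=JZJ$. Since $\mathcal J^2$ is the identity and $a^2=\sin\pi\gamma=2s/(1+s^2)$,
\[
(1+s\mathcal J)(1-a^2\mathcal J)=\cos(\pi\gamma)\,(1-s\mathcal J).
\]
Put $\hat E=(\cos\pi\gamma)^{1/4}E$, $x=\hat ED_X\hat E$ and $y=\hat E^{-1}D_Y\hat E^{-1}$. The equation $D_Y=L_{E,aJ}(D_X)$ becomes $(1+s\mathcal J)y=(1-s\mathcal J)x$. Equivalently, $x-y=s\mathcal J(x+y)$, and so
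\begin{equation}\label{cayley}
\|x-y\|_p\le s\|x+y\|_p .
\end{equation}

Choose an orthonormal basis in which $\hat E=\diag(e^{t_j})$. With $t=t_j+t_k$,
\begin{align*}
R_{jk}&=\cosh t\,(x+y)_{jk}-\sinh t\,(x-y)_{jk},\\
(D_X-D_Y)_{jk}&=\cosh t\,(x-y)_{jk}-\sinh t\,(x+y)_{jk}.
\end{align*}
In the notation of Lemma \ref{mult}, this says
\[
x+y=\mathcal S(R)+\mathcal H(x-y),\qquad D_X-D_Y=\mathcal S(x-y)-\mathcal H(R).
\]
Because $(\tan\xi)/\xi$ increases on $(0,\pi/2)$, we have $s\cot\frac\pi{2p}\le\gamma p<1$. The first identity and (\ref{cayley}) give $\|x+y\|_p\le\|R\|_p/(1-\gamma p)$. The second identity and $\cot\frac\pi{2p}\le p$ then give
\[
\|D_X-D_Y\|_p\le\Big(\frac1{1-\gamma p}+p\Big)\|R\|_p .
\]
Finally, $D_X+D_Y=R$ and $\frac12\big(1+p+\frac1{1-\gamma p}\big)\le\frac p{1-\gamma p}$.
\end{proof}

\section{Complexity Analysis}

\subsection{An estimation of the step size}

Let $L\in\mathcal L(\kappa)$. In Sections 4.1 and 4.2 all constants depend only on $\tau$ and $\theta$. Define $p$ and $\rho$ by
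\[
\frac1p=\min\Big\{\frac12,\ \gamma+\frac1{\log n}\Big\},\qquad \rho=n^{1/p}\le e\,n^\gamma .
\]
Theorem \ref{dir} when $p>2$, and (\ref{two}) when $p=2$, give
\begin{equation}\label{logn}
\max\{\|D_X\|_p,\|D_Y\|_p\}\le\log n\;\|\psi'(V)\|_p .
\end{equation}

Just before an update of $\mu$ we have $\Psi(V)\le\tau$. Hence there is a constant $C_0\ge1$ such that, whenever $\Psi(V)\le\tau$ and also just after each update, every eigenvalue $v$ of $V$ satisfies
\begin{equation}\label{start}
v^2\le C_0,\qquad \psi(v)\le C_0,\qquad|\psi'(v)|\le C_0 .
\end{equation}
During the inner iterations a few eigenvalues may become much smaller or larger. We control how many do so at each level. For $1\le k\le n$, define $\ell_k\in(0,1)$ by
\[
-\psi'(\ell_k)=C_0(n/k)^{1/p}.
\]
Then $\ell_1\le\dots\le\ell_n$. Let $w_1\le\dots\le w_n$ be the eigenvalues of $V^2$. We call $V$ \emph{controlled} if
\begin{equation}\label{inv}
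w_1+\dots+w_k\ge k\ell_k^2\quad(1\le k\le n),\qquad\text{and}\qquad\|(w-1)_+\|_p\le C_0\rho ,
\end{equation}
where $(w-1)_+$ has entries $\max\{w_k-1,0\}$. By (\ref{start}), $V$ is controlled just after each update.

\begin{lem}\label{dbound}
If $V$ is controlled, then $\|D_X\|_p$ and $\|D_Y\|_p$ are at most $d:=6C_0\rho(\log n)^{3/2}$.
\end{lem}

\begin{proof}
By (\ref{inv}), $w_k\ge\ell_k^2$. If $w_k<1$, it follows that $|\psi'(\sqrt{w_k})|\le C_0(n/k)^{1/p}$. If $w_k\ge1$, then $|\psi'(\sqrt{w_k})|\le4(w_k-1)$. Therefore
\[
\|\psi'(V)\|_p\le C_0\rho(1+\log n)^{1/p}+4C_0\rho\le6C_0\rho\sqrt{\log n}.
\]
Now use (\ref{logn}).
\end{proof}

By Lemma \ref{ker}(ii), $1/\ell_1=O(\log n)$ and $\psi''(\ell_1-\ell_1^2/2)=O(\rho(\log n)^2)$. So there is a constant $c>0$ such that every step size
\begin{equation}\label{alpha}
0<\alpha\le\bar\alpha:=\frac{c}{n^\gamma(\log n)^4}
\end{equation}
satisfies the three conditions
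\begin{equation}\label{abc}
\text{(a) }\ \alpha d\le\tfrac12\ell_1^2,\qquad
\text{(b) }\ \alpha\,\psi''(\ell_1-\tfrac12\ell_1^2)\le1,\qquad
\text{(c) }\ \alpha d^2\le C_0\ell_1\rho .
\end{equation}

\begin{lem}\label{keep}
If $V$ is controlled and (\ref{alpha}) holds, then $X_+,Y_+\succ0$ and $V_+$ is controlled.
\end{lem}

\begin{proof}
We have $V\succeq\ell_1I$. By Lemma \ref{dbound} and (a),
\begin{equation}\label{segment}
V+tD_X,\ V+tD_Y\succeq(\ell_1-\tfrac12\ell_1^2)I\succ0\qquad(0\le t\le\alpha).
\end{equation}
In particular $X_+,Y_+\succ0$.

Put $F(w)=w+\alpha\varphi(w)$. By Lemma \ref{ker}(iii) and (b), $F$ is convex, $F(1)=1$, and $0\le F'\le1-2\alpha$ on $[\ell_1^2,\infty)$. Since $D_X+D_Y=-\psi'(V)$, the symmetric part of $(V+\alpha D_X)(V+\alpha D_Y)$ is
\[
F(V^2)+\alpha^2N,\qquad N=\tfrac12(D_XD_Y+D_YD_X),\qquad\|N\|_p\le d^2 .
\]
Let $w^+$ and $\nu$ list the eigenvalues of $V_+^2$ and $N$ in increasing order. Ky Fan's theorems give
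\begin{equation}\label{major}
w^+\prec F(w)+\alpha^2\nu .
\end{equation}
Sum the $k$ smallest entries. H\"older's inequality and the convexity and monotonicity of $F$ give
\begin{align*}
\sum_{j\le k}w_j^+&\ge\sum_{j\le k}F(w_j)-\alpha^2k^{1-1/p}d^2\ge kF(\ell_k^2)-\alpha^2k^{1-1/p}d^2\\
&=k\ell_k^2+\alpha k^{1-1/p}\,(C_0\ell_k\rho-\alpha d^2).
\end{align*}
By (c), this is at least $k\ell_k^2$.

The function $w\mapsto\|(w-1)_+\|_p$ is convex and symmetric, so it respects majorization. By (\ref{major}) and (c),
\[
\|(w^+-1)_+\|_p\le\|(F(w)-1)_+\|_p+\alpha^2d^2\le(1-2\alpha)C_0\rho+\alpha C_0\rho\le C_0\rho .\qedhere
\]
\end{proof}

\begin{lem}\label{decrease}
If $V$ is controlled and (\ref{alpha}) holds, then $\Psi(V_+)\le(1-\alpha)\Psi(V)$.
\end{lem}

\begin{proof}
Let $Z$ be $D_X$ or $D_Y$. In an eigenbasis of $V+tZ$, with eigenvalues $\lambda_j$,
\[
\frac{d^2}{dt^2}\Psi(V+tZ)=\sum_{j,k}\frac{\psi'(\lambda_j)-\psi'(\lambda_k)}{\lambda_j-\lambda_k}\,Z_{jk}^2 ,
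\]
where the quotient means $\psi''(\lambda_j)$ if $\lambda_j=\lambda_k$ \cite[Chapter V]{bhatia}. By (\ref{segment}) and (b), this is at most $\|Z\|_2^2/\alpha$ for $0\le t\le\alpha$. Taylor's formula, (\ref{econv}) and (\ref{two}) give
\[
\Psi(V_+)\le\Psi(V)-\frac\alpha2\|\psi'(V)\|_2^2+\frac\alpha4\big(\|D_X\|_2^2+\|D_Y\|_2^2\big)\le\Psi(V)-\frac\alpha4\|\psi'(V)\|_2^2 .
\]
By Lemma \ref{ker}(i), $\frac14\|\psi'(V)\|_2^2\ge\Psi(V)$.
\end{proof}

\subsection{Iteration bound}

\begin{thm}\label{upper}
Let $L\in\mathcal L(\kappa)$ and let $\alpha$ satisfy (\ref{alpha}). Then all iterates of Algorithm 1 are strictly feasible, and the total number of inner iterations is $O(\alpha^{-1}\log n\,\log(n\mu^0/\epsilon))$. For $\alpha=\bar\alpha$ it is
\[
O\Big(n^{\gamma(\kappa)}(\log n)^5\log\frac{n\mu^0}{\epsilon}\Big).
\]
The implied constants depend only on $\tau$ and $\theta$.
\end{thm}

\begin{proof}
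Just after an update, $V$ is controlled and $\Psi(V)\le C_0n$. By Lemmas \ref{keep} and \ref{decrease}, the iterates stay strictly feasible, and $\Psi\le\tau$ is restored within $\lceil\alpha^{-1}\log(C_0n)\rceil$ inner iterations. There are at most $1+\theta^{-1}\log(n\mu^0/\epsilon)$ updates.
\end{proof}

\subsection{Sharpness of the exponent}

The lower bound rests on a property of the Hilbert matrix. The test vector in the next proof is a classical latent vector of the generalized Hilbert matrix; see \cite{rosenblum}.

\begin{lem}\label{hilbert}
Let $0<\beta\le\frac12$. Suppose that $u_0,\dots,u_{m-1}\ge0$ satisfy
\[
u_k\ge\mathbf 1_{k=0}+\frac{\sin\pi\beta}{\pi}\sum_{l=0}^{m-1}\frac{u_l}{k+l+1/2}\qquad(0\le k<m).
\]
Then $\sum_ku_k\ge m^\beta/2$.
\end{lem}

\begin{proof}
Write $(1-t)^{\beta-1}=\sum_{l\ge0}v_lt^l$. Then $v_0=1$ and $0<v_l=\prod_{j=1}^l(1-\beta/j)\le(l+1)^{-\beta}$. The beta integral gives
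\[
\sum_{l\ge0}\frac{v_l}{k+l+1-\beta}=\int_0^1t^{k-\beta}(1-t)^{\beta-1}dt=\frac{\pi}{\sin\pi\beta}\,v_k .
\]
We have $k+l+1-\beta\ge k+l+\frac12\ge\frac12(l+1)$. Also $\sin\pi\beta\le\pi\beta$ and $\beta\sum_{l\ge m}(l+1)^{-1-\beta}\le m^{-\beta}$. Hence
\[
v_k\le\frac{\sin\pi\beta}{\pi}\sum_{l=0}^{m-1}\frac{v_l}{k+l+1/2}+2m^{-\beta}.
\]
Multiply by $u_k$, sum over $k<m$, and use the hypothesis. The result is
\[
\sum_ku_kv_k\le\sum_lu_lv_l-v_0+2m^{-\beta}\sum_ku_k .\qedhere
\]
\end{proof}

\begin{lem}\label{bad}
Let $\kappa>1$. There is $c_\kappa>0$ such that, for all large $n$, some map (\ref{LEM}) has the following property: the solution of $Z+L_{E,M}(Z)=I$ satisfies $\lambda_{\max}(Z)\ge c_\kappa n^\gamma(\log n)^{-4}$.
\end{lem}

\begin{proof}
\emph{Construction.} Put $m=\lfloor n/15\rfloor$, $\eta=1/\log n$ and $b=a-2\eta$. For large $n$ we have $b>0$. Label $15m$ of the coordinates by $\rr_j,\rr'_j,\cc_j,\cc'_j,\sr_j$, where $1\le j\le3m$. Up to symmetry, the nonzero entries of $M$ are
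\[
M(\rr_i,\rr'_k)=\frac{b}{\pi(k-i+1/2)},\qquad M(\cc_j,\cc'_j)=b,\qquad
M(\sr_j,e)=\eta\quad\text{for }e\in\{\rr_j,\rr'_j,\cc_j,\cc'_j\}.
\]
The numbers $1/(\pi(k+1/2))$, $k\in\mathbb Z$, are the Fourier coefficients of $ie^{-i\phi/2}$ on $(0,2\pi)$. This function has modulus one, so its Toeplitz matrices are contractions. The entries equal to $\eta$ form a matrix of norm $2\eta$. Thus $\|M\|_\infty\le b+2\eta=a$.

Give the coordinates the heights
\[
h(\rr_j)=-9m-j,\quad h(\cc_j)=9m+j+\tfrac12,\quad h(\rr'_j)=-6m+j,\quad h(\cc'_j)=6m-j+\tfrac12 .
\]
The $\sr_j$ and the unlabelled coordinates have height $0$. Let $E=\diag(\exp(\Lambda h))$, where $\Lambda$ is large.

\emph{The limit $\Lambda\to\infty$.} Put $x=EZE$. For coordinates $e,f$ and $t=\Lambda(h(e)+h(f))$, the equation for $Z$ reads
\[
x(e,f)=\frac{(MxM)(e,f)}{1+\exp(-2t)}+\frac{\mathbf 1_{e=f}}{2\cosh t}.
\]
The right side is a contraction of $x$ in the Frobenius norm, with factor at most $a^2$ for every $\Lambda$. So $x$ converges to the unique solution $\bar x$ of
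\begin{equation}\label{limit}
\bar x(e,f)=\Pi(e,f)\sum_{e',f'}M(e,e')\,\bar x(e',f')\,M(f',f)+\tfrac12\mathbf 1_{e=f,\ h(e)=0}.
\end{equation}
Here $\Pi(e,f)$ is $1$, $\frac12$ or $0$ according as $h(e)+h(f)$ is positive, zero or negative. Call the pair $(e,f)$ \emph{open} if $\Pi(e,f)>0$. The matrix $\bar x$ vanishes on all other pairs.

\emph{Positivity.} We claim that $M(e,e')M(f',f)\ge0$ whenever $(e,f)$ and $(e',f')$ are both open. Suppose not. By symmetry we may assume $M(e,e')<0$, with $e=\rr_i$, $e'=\rr'_k$ and $k<i$. Since $(\rr_i,f)$ is open, $f=\cc_j$ for some $j\ge i$. Since $M(f',f)\ne0$, the coordinate $f'$ is $\cc'_j$ or $\sr_j$. Since $(\rr'_k,f')$ is open, $f'=\cc'_j$ and $k\ge j$. This contradicts $k<i\le j$.

Iterating (\ref{limit}) from zero now shows that $\bar x$ is entrywise nonnegative. Moreover, we may discard any terms on the right of (\ref{limit}) to get a lower bound. In particular $\bar x(\sr_j,\sr_j)\ge\frac12$.

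\emph{Growth.} Fix $j$ with $m<j\le2m$. For $0\le k<m$, put
\[
y_k=\bar x(\rr_{j-k},\cc_j),\qquad y'_k=\bar x(\rr'_{j+k},\cc'_j).
\]
All these pairs have $\Pi=1$. By (\ref{limit}),
\[
y_k\ge\frac{\eta^2}2\mathbf 1_{k=0}+\frac{b^2}{\pi}\sum_{l=0}^{m-1}\frac{y'_l}{k+l+1/2},
\]
and the same holds with $y$ and $y'$ exchanged. Define $\beta\in(0,\frac12)$ by $\sin\pi\beta=b^2$. Lemma \ref{hilbert}, applied to $(y+y')/\eta^2$, gives $\sum_k(y_k+y'_k)\ge\eta^2m^\beta/2$. Using (\ref{limit}) once more,
\[
\sum_i\bar x(\sr_i,\sr_j)\ge\frac{\eta^2}2\sum_i\big[\bar x(\rr_i,\cc_j)+\bar x(\rr'_i,\cc'_j)\big]\ge\frac{\eta^4m^\beta}{4}.
\]
This holds for $m$ of the $3m$ values of $j$. So the Rayleigh quotient of $\bar x$ at the indicator vector of the coordinates $\sr_j$ is at least $\eta^4m^\beta/12$. On these coordinates $Z=x$. Hence $\lambda_{\max}(Z)\ge\eta^4m^\beta/13$ for large $\Lambda$.

Finally, $\arcsin$ is Lipschitz on $[0,a^2]$, so $\gamma-\beta=O(1/\log n)$ with a constant depending on $\kappa$. Thus $m^\beta$ is at least a constant multiple of $n^\gamma$.
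\end{proof}

\begin{thm}\label{lower}
Fix $\kappa>1$, $\tau$ and $\theta$. There is a constant $C$ with the following property. For every large $n$ there are an SDLS problem of order $n$, with condition number at most $\kappa$, and a starting point on its central path, such that the first inner iteration of Algorithm 1 gives $X_+\not\succeq0$ whenever
\[
\alpha>\frac{C(\log n)^4}{n^{\gamma(\kappa)}} .
\]
\end{thm}

\begin{proof}
Use Lemma \ref{normal} to realize the map of Lemma \ref{bad} at a point with $X^0Y^0=I$. After the first update, $V=vI$ with $v=(1-\theta)^{-1/2}>1$. For large $n$ we have $\Psi=n\psi(v)>\tau$, so a step is taken. Its direction is $D_X=-\psi'(v)Z$, with $Z$ as in Lemma \ref{bad}. By (\ref{step}), $X_+\succeq0$ requires $\alpha\,\psi'(v)\lambda_{\max}(Z)\le v$. Take $C=v/(c_\kappa\psi'(v))$.
\end{proof}

The right side of (\ref{newton}) in this proof is a multiple of $I$. So Theorem \ref{lower} holds for every kernel function, including the logarithmic one.

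Call $\alpha$ \emph{safe} for $(n,\kappa)$ if Algorithm 1 keeps its iterates strictly feasible on all SDLS problems of order $n$ and condition number at most $\kappa$, from all admissible starting points.

\begin{cor}\label{exact}
Fix $\kappa>1$, $\tau$ and $\theta$, and let $n$ be large. The supremum of the safe step sizes lies between $c\,n^{-\gamma}(\log n)^{-4}$ and $Cn^{-\gamma}(\log n)^4$. With a safe step, every run on these problems takes at least
\[
\frac{n^\gamma}{4C(\log n)^4}\,\log\frac{n\mu^0}{C_0\epsilon}
\]
inner iterations.
\end{cor}

\begin{proof}
The first statement combines Theorems \ref{upper} and \ref{lower}. In particular, a safe step has $\alpha\le\frac14$ for large $n$. By (\ref{two}) and $\psi'(t)\le2t$,
\[
\Tr(X_+Y_+)\ge\mu\Tr\big(V^2-\alpha V\psi'(V)\big)\ge(1-2\alpha)\Tr(XY)\ge e^{-4\alpha}\Tr(XY).
\]
The run starts with $\Tr(XY)=n\mu^0$. By (\ref{start}), it can only end with $\Tr(XY)\le C_0\epsilon$.
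\end{proof}

\section{Examples}

The table gives values of (\ref{gamma}). For large $\kappa$ we have $\frac12-\gamma\sim2\sqrt2/(\pi\sqrt\kappa)$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\kappa$&1&2&5&10&100\\
\hline
$\gamma(\kappa)$&0&0.035&0.147&0.233&0.411\\
\hline
\end{tabular}
\end{center}
Our bounds are asymptotic. We report no computer experiments, and the constants do not certify the particular steps used on the small matrices of \cite{abb}.

\begin{expl}
The first test problem of \cite{abb} has $L(X)=AXA$ with $A\succ0$. Here $\gamma=0$, however ill-conditioned $A$ is. Theorem \ref{upper} gives $O((\log n)^5\log(n\mu^0/\epsilon))$ iterations.
\end{expl}

\begin{expl}
The second test problem is an SDLS problem. Its matrix $A$ has $6$ on the diagonal, $-1$ just above it and $-0.1$ just below it. For the $(n+1)\times n$ matrix with this pattern, all singular values lie in $[4.9,7.1]$. So we may take $a=1.1/6$, and $\gamma<0.011$. For every $n$ and every $B$, the bound is $O(n^{0.011}(\log n)^5\log(n\mu^0/\epsilon))$.
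\end{expl}

\begin{expl}
At the point used in Theorem \ref{lower}, $\delta=\frac12\psi'(v)\sqrt n$. The rules $\alpha=1/\log(4\delta)$ and $\alpha=1/(1+\log(4\delta+1))$ of \cite{abb} then give steps of order $1/\log n$. For every fixed $\kappa>1$, they leave the cone on some SDLS problem once $n$ is large. So does every step that is independent of $n$.
\end{expl}

\begin{expl}
The upper bound extends beyond $\mathcal L(\kappa)$. Suppose that for some $\sigma>0$ and $0\le q<1$,
\[
\|X-\sigma L(X)\|_p\le q\|X\|_p\qquad\text{for all }X\in S^n\text{ and }p\ge2 .
\]
The case $p=2$ shows that $L$ is monotone. In the proof of Theorem \ref{dir}, take $\hat E=\sigma^{-1/4}D$, so that $y=\sigma L(x)$. Then
\[
\|x-y\|_p\le q\|x\|_p\le\tfrac q2\big(\|x+y\|_p+\|x-y\|_p\big),
\]
which is (\ref{cayley}) with $s=q/(2-q)$. The rest of that proof uses nothing else. Hence Theorems \ref{dir} and \ref{upper} hold with
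\[
\gamma=\frac2\pi\arctan\frac q{2-q}<\frac12 .
\]
This covers the Stein map $X-AXA^T$ when $q=\|A\|_\infty^2<1$. It also covers the nonsymmetric Lyapunov map $AX+XA^T$ when $A+A^T\succ0$, with $q=\|I-2\sigma A\|_\infty$ for small $\sigma$. We do not claim that this exponent is sharp.
\end{expl}

\section{Conclusion}

On semidefinite least squares problems with condition number at most $\kappa$, the longest safe constant step of the algorithm of \cite{abb} is $n^{-\gamma(\kappa)}$, up to logarithmic factors. The best iteration bound attainable with a constant step is $n^{\gamma(\kappa)}\log(1/\epsilon)$, up to such factors. The exponent increases from $0$ at $\kappa=1$ to the classical value $\frac12$ as $\kappa\to\infty$. Our lower bound on the number of iterations concerns constant steps only. Whether a line search can achieve a smaller exponent remains open.

\end{document}
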